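# A DIRECT PROOF OF A CORRECTED WEAK MAXIMUM PRINCIPLE FOR MINIMAX OPTIMAL CONTROL PROBLEMS WITH MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak maximum principle of Aquino, de Pinho and Silva for minimax problems with mixed constraints is false as printed. We state a corrected version and prove it directly, without using any earlier maximum principle. The parameter set is an arbitrary compact metric space. The dynamics and cost are Lipschitz and the mixed constraints are smooth, uniformly in the parameter, and the data depend continuously on it. A Mangasarian–Fromovitz or full rank condition is imposed on the nearly active constraints. The multipliers are measures in general. They are integrable functions under the full rank conditions, or when equality constraints are present. Counterexamples show why the corrections are needed.

**Mathematics Subject Classification.** 49K35, 49K15, 49J52.

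**Keywords and phrases:** minimax optimal control; mixed constraints; weak maximum principle; exact penalization.

## 1. INTRODUCTION

We study the problem

$$
(PR)\quad\begin{cases}
\text{Minimize } \max_{\alpha\in\mathcal A} g(x(T,\alpha),\alpha)\\
\text{over measurable }(u,v):[S,T]\to\mathbb R^{k_u}\times\mathbb R^{k_v}\text{ with } v(t)\in V(t)\text{ a.e.}\\
\text{and arcs }x(\cdot,\alpha)\text{ satisfying, for every }\alpha\in\mathcal A,\\
\dot x(t,\alpha)=f(t,x(t,\alpha),u(t),v(t),\alpha)\quad\text{a.e.},\\
b(t,x(t,\alpha),u(t),v(t),\alpha)=0\quad\text{a.e.},\\
l(t,x(t,\alpha),u(t),v(t),\alpha)\le0\quad\text{a.e.},\\
x(S,\alpha)=x_0,\qquad x(T,\alpha)\in C(\alpha).
\end{cases}
$$

The parameter ranges over a compact metric space $(\mathcal A,\rho)$. The functions $f,b,l$ take values in $\mathbb R^n,\mathbb R^{m_b},\mathbb R^{m_l}$, and the sets $C(\alpha)$ are closed.

Vinter [15] proved a maximum principle for such problems without mixed constraints. State constraints were added in [10], and control-affine systems with unbounded velocities are treated in [13]. For a single parameter value, mixed constraints are studied in [5–7], among many other works.

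Necessary conditions for (PR) itself were stated by Aquino, de Pinho and Silva [1, Thm. 4.4]. Their argument applies the mixed-constraint maximum principles of [6, 7] to finite subsystems, splits the result by subdifferential calculus, and takes two successive limits with the help of auxiliary multifunctions.

Our aim is a simpler proof. The literal statement cannot be proved, because it fails for a linear problem with two parameter values (Example 4.2). We therefore prove it with five corrections, each justified by a counterexample in Section 4.

1. Stationarity in $u$ holds on average over $\alpha$, rather than for each $\alpha$.
2. The transversality condition carries a weight $\lambda(\alpha)\ge0$ of mean one.
3. The constraint qualification must cover nearly active constraints, as in Osmolovskii [12].
4. If infinitely many parameters carry nearly active inequalities, the multipliers may be measures in time.
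5. The mixed-constraint multipliers always have an integrable bound on average. The sharper bound in terms of the costate holds for finite $\mathcal A$, but can fail for infinite $\mathcal A$.

We also adjust the regularity hypotheses in three places (Section 3.1) and correct a misprint in one definition (Section 4).

The proof rests on one estimate: a violation of the mixed constraints can be repaired at a cost proportional to its integral. We can therefore replace these constraints by a penalty and smooth the penalized functional. The multipliers are then explicit, being the derivatives of two soft maxima. One compactness argument completes the proof. No maximum principle and no sum or maximum rule for subdifferentials is used, and the three constraint qualifications are handled together.

The individual devices are classical. Finite subsystems, the use of Ekeland's principle for them, and convexified multiplier sets come from [15], and our sets are adapted from [1]. The repair is a Lyusternik iteration [8]. Exact penalization and the shifted maximum in Step 1 follow Clarke [4]. Mollification of the dynamics goes back to Warga [16], and we also use Moreau's envelope and the usual soft maximum (see [11]). For finite $\mathcal A$, conditions of this kind can be obtained by applying [5] to the stacked system, so in that case we claim only the proof.

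Sections 2 and 3 contain the tools, the hypotheses and the repair estimate. Section 4 gives the theorem and the examples, and Section 5 gives the proof.

## 2. PRELIMINARIES

Write $I=[S,T]$, $w=(u,v)$, $z=(x,w)$ and $\Phi=(f,b,l)$. Balls $B(x,\delta)$ are closed, $\nabla$ is the Jacobian in $z$, and multipliers are row vectors. We denote by $d_C$, $N_C$ and $\partial$ the distance function, the limiting normal cone and the limiting subdifferential.

A feasible process $(\bar w,\{\bar x(\cdot,\alpha)\})$ is a *weak minimizer* if it is optimal among feasible processes whose controls and states are close to it, uniformly in $(t,\alpha)$. We fix one and set
$$\bar z(t,\alpha)=(\bar x(t,\alpha),\bar w(t)),\qquad \bar g=\max_\alpha g(\bar x(T,\alpha),\alpha).$$
A bar on $b$, $l$ or their derivatives means evaluation at $(t,\bar z(t,\alpha),\alpha)$.

Besides Gronwall's inequality, measurable selection, disintegration of measures and standard weak compactness, we use the following facts.

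**Ekeland's principle** [9]. Let $J$ be continuous and bounded below on a complete metric space, and let $J(w_0)\le\inf J+aR$ with $a,R>0$. Then some $w_1$ within distance $R$ of $w_0$ minimizes $J+a\operatorname{dist}(\cdot,w_1)$.

**Aumann's theorem** [2]. Let $D$ be a measurable, integrably bounded multifunction on an interval, with nonempty compact values in a Euclidean space. Every measurable selection of $\operatorname{co}D$ has the same integral as some measurable selection of $D$.

**Subdifferentials** [4, 14]. For locally Lipschitz $\varphi$, the set $\operatorname{co}\partial\varphi(x)$ is the convex hull of the limits of gradients at points tending to $x$. Its support function is Clarke's directional derivative $\varphi^\circ(x;\cdot)$, which is upper semicontinuous in $x$. The maps $\partial\varphi$ and $N_C$ have closed graphs, and $\partial d_C(x)\subset N_C(x)$ for $x\in C$.

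**Soft maximum.** For $a\in\mathbb R^\nu$ and $\sigma>0$, put $\operatorname{smax}_\sigma a=\sigma\log\sum_i e^{a_i/\sigma}$. Its gradient $\pi$ is a probability vector. Since $\operatorname{smax}_\sigma a-\pi\cdot a=-\sigma\sum_i\pi_i\log\pi_i$, we have
$$\max_i a_i\le\operatorname{smax}_\sigma a\le\pi\cdot a+\sigma\log\nu.\tag{2.1}$$

## 3. BASIC HYPOTHESES AND AUXILIARY RESULTS

### 3.1. Hypotheses

Define
$$U_\delta(t,\alpha)=B(\bar x(t,\alpha),\delta)\times B(\bar u(t),\delta)\times B(\bar v(t),\delta),\qquad \Omega_\delta(t,\alpha)=\{z\in U_\delta(t,\alpha):v\in V(t)\}.$$
We assume the following for some $\epsilon>0$, outside a null set of times that does not depend on $\alpha$.

**H1)** $\Phi(\cdot,z,\alpha)$ is measurable. The function $f(t,\cdot,\alpha)$ is Lipschitz on $U_\epsilon(t,\alpha)$ with an integrable constant $k_f(t)\ge1$.

**H2)** $V$ has measurable graph, and $V(t)\cap B(\bar v(t),\epsilon)$ is closed.

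**H3)** $g(\cdot,\alpha)$ is Lipschitz on $B(\bar x(T,\alpha),\epsilon)$ with a constant $k_g\ge1$ independent of $\alpha$. For each $x$, both $g(x,\alpha)$ and $d_{C(\alpha)}(x)$ are continuous in $\alpha$.

**H4)** $\bar l$ is bounded, and $(b,l)(t,\cdot,\alpha)$ is continuously differentiable on $U_\epsilon(t,\alpha)$. Its Jacobian has a bound and a modulus of continuity $\theta$ there, both independent of $(t,\alpha)$.

**H5)** There is a modulus $\omega$ such that
$$\int_I\sup_{z\in\Omega_\epsilon(t,\alpha)}|f(t,z,\alpha)-f(t,z,\alpha')|\,dt\le\omega(\rho(\alpha,\alpha')),$$
$$\sup_{z\in\Omega_\epsilon(t,\alpha)}|(b,l)(t,z,\alpha)-(b,l)(t,z,\alpha')|\le\omega(\rho(\alpha,\alpha')).$$

These are the parts of S1)–S9) of [1] that we need, with three adjustments.

- The estimates in H1) and H4) are taken on $U_\epsilon$, because derivatives in $v$ involve points outside $V(t)$.
- The constant $k_g$ is independent of $\alpha$. This is used tacitly in [1] to bound the costates.
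- The uniform continuity in $\alpha$ of S7) is required of $(b,l)$ instead of its derivative.

Example 4.7 shows that neither of the last two requirements can simply be omitted.

All assertions are local, so we replace $V(t)$ by the closed set $V(t)\cap B(\bar v(t),\epsilon)$. The letter $K$ denotes constants that depend only on the data and may change from line to line. Let $W(w_0,R)$ be the set of controls with $v(t)\in V(t)$ a.e. and $\|w-w_0\|_\infty\le R$. It is complete for the uniform distance.

By Gronwall's inequality, every control uniformly close to $\bar w$ has trajectories $x(\cdot,\alpha;w)$, whether or not $v(t)\in V(t)$, and
$$|x(t,\alpha;w)-x(t,\alpha;w')|\le K\int_S^t k_f|w-w'|.\tag{3.1}$$
Put $z(t,\alpha;w)=(x(t,\alpha;w),w(t))$.

For $v(t)\in V(t)$ and nearby $\alpha,\alpha'$, H5) and Gronwall's inequality also give
$$\|x(\cdot,\alpha;w)-x(\cdot,\alpha';w)\|_\infty\le K\omega(\rho(\alpha,\alpha')).$$
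To see this, argue first for $\bar w$, up to the first time the distance reaches $\epsilon/2$. The estimate shows that this never happens, and the argument then applies to $w$. Consequently,
$$x(t,\alpha;w)\text{ and }(b,l)(t,z(t,\alpha;w),\alpha)\text{ are continuous in }\alpha,\text{ uniformly in }(t,w).\tag{3.2}$$
Since $\mathcal A$ is separable, null sets in the mixed constraints can thus be chosen independently of $\alpha$.

### 3.2. Constraint qualifications

For $\beta\ge0$, let $\mathcal I_\beta(t,\alpha)=\{j:\bar l_j(t,\alpha)\ge-\beta\}$. Let $F_\beta^\alpha(t)$ consist of the rows of $\nabla_u\bar b$ and the rows $\nabla_u\bar l_j$, $j\in\mathcal I_\beta(t,\alpha)$. Each condition below is required a.e., for some $\kappa>0$. Empty determinants equal one.

**(MFC$_\beta$)** There is a measurable $h(t)$ with $|h(t)|=1$ such that, for all $\alpha$, $\nabla_u\bar b\,h=0$ and $\nabla_u\bar l_j\,h\ge\kappa$ for $j\in\mathcal I_\beta$. For every finite $\mathcal A'\subset\mathcal A$, the rows of the matrices $\nabla_u\bar b(t,\alpha)$, $\alpha\in\mathcal A'$, have Gram determinant at least $\kappa$.

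**(A1$_\beta$)** $\det F_\beta^\alpha(F_\beta^\alpha)^\top\ge\kappa$ for all $\alpha$, and $F_\beta^\alpha(F_\beta^{\alpha'})^\top=0$ for $\alpha\ne\alpha'$.

**(A2$_\beta$)** For every finite $\mathcal A'\subset\mathcal A$, the rows of the matrices $F_\beta^\alpha$, $\alpha\in\mathcal A'$, have Gram determinant at least $\kappa$.

The conditions of [1] are those with $\beta=0$. We work with one condition that covers all three when $\beta>0$.

**(CQ)** There are $\beta>0$ and $h\in L^\infty(I;\mathbb R^{k_u})$ such that, for a.e. $t$ and all $\alpha$,
$$\nabla_u\bar b\,h=0,\qquad\nabla_u\bar l_j\,h\ge1\quad(j\in\mathcal I_\beta(t,\alpha)).$$
If $m_b\ge1$, then $\mathcal A$ is finite, and the matrix $F(t)$ obtained by stacking all the $\nabla_u\bar b(t,\alpha)$ has a bounded measurable right inverse $F^\dagger(t)$.

The next property will ensure that the multipliers are functions.

**(F)** There is a finite set $\mathcal A_0\subset\mathcal A$ such that either $\mathcal A_0=\mathcal A$, or $m_b=0$ and the $\bar l_j(t,\alpha)$ with $\alpha\notin\mathcal A_0$ have a common negative upper bound.

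### 3.3. Auxiliary results

**Lemma 3.1.** *Assume H1)–H5) and let $\beta>0$. Then (MFC$_\beta$) implies (CQ). Each of (A1$_\beta$) and (A2$_\beta$) implies both (CQ) and (F).*

*Proof.* At most $k_u$ rows can be independent, so each condition forces $\mathcal A$ to be finite when $m_b\ge1$. In that case take $F^\dagger=F^\top(FF^\top)^{-1}$. The first assertion follows on dividing $h$ by $\kappa$.

Under (A1$_\beta$), the Gram matrix is block diagonal with at most $k_u$ nonempty blocks, so (A2$_\beta$) holds.

Assume (A2$_\beta$). If $m_b\ge1$, put $\mathcal A_0=\mathcal A$. Otherwise let $\mathcal A_0$ consist of those $\alpha$ for which some $\bar l_j(\cdot,\alpha)$ exceeds $-\beta/2$ on a set of positive measure. By (3.2), every $\alpha'$ within a fixed distance of such an $\alpha$ has $j\in\mathcal I_\beta(t,\alpha')$ on that set. There can be at most $k_u$ such $\alpha'$, so compactness makes $\mathcal A_0$ finite. This proves (F).

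Stack the $F^\alpha_\beta$, $\alpha\in\mathcal A_0$, into a matrix $E$. Let $a$ have entry $0$ for each row coming from $b$ and entry $1$ for each row coming from $l$. Then $h=E^\top(EE^\top)^{-1}a$ is bounded and gives (CQ) with $\beta/3$. $\square$

Put $c=(b,-b,l)$ and measure the violation of the mixed constraints by
$$\gamma(t,w)=\max\Big\{0,\ \max_{\alpha,j}c_j(t,z(t,\alpha;w),\alpha)\Big\}.$$
Then $\gamma(\cdot,\bar w)=0$ and $|\gamma(t,w)-\gamma(t,w')|\le K\|w-w'\|_\infty$ a.e.

**Lemma 3.2.** *Assume H1)–H5) and (CQ). There is $R_*>0$ such that every $w=(u,v)\in W(\bar w,R_*)$ admits a control $w'=(u',v)$ with $\gamma(\cdot,w')=0$ and*
$$|u'(t)-u(t)|\le K\Big(\gamma(t,w)+\int_I k_f\,\gamma(\cdot,w)\Big)\quad\text{a.e.}$$

*Proof.* For $w\in W(\bar w,R)$, with $R$ small, stack the vectors $b(t,z(t,\alpha;w),\alpha)$ into $\mathbf b(t)$ and set
$$u^+=u-F^\dagger\mathbf b-M\gamma(\cdot,w)h,\qquad w^+=(u^+,v).$$
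The term $F^\dagger\mathbf b$ is absent if $m_b=0$. The constant $M\ge1$ is fixed so that $|\nabla_u\bar l_jF^\dagger\mathbf b|\le(M-1)\gamma$ for all $\alpha,j$. Then $|u^+-u|\le K\gamma$. With $b,l$ evaluated at $z(t,\alpha;w)$, we have
$$b+\nabla_u\bar b\,(u^+-u)=0,\qquad l_j+\nabla_u\bar l_j\,(u^+-u)\le0\quad(j\in\mathcal I_\beta).$$
By H4) and (3.1), the values of $b,l_j$ at $z(t,\alpha;w^+)$ differ from these left sides by at most
$$K\theta(KR)\gamma(t,w)+K\int_S^tk_f\gamma(\cdot,w).$$
Fix $R$ so small that $K\theta(KR)\le\frac12$ and that the $l_j$ with $j\notin\mathcal I_\beta$ remain negative along $w^+$. Then
$$\gamma(t,w^+)\le\tfrac12\gamma(t,w)+K\int_S^tk_f\gamma(\cdot,w).$$

Now iterate. Put $w_0=w$, $w_{i+1}=w_i^+$ and $\Gamma_i=\sum_{j\le i}\gamma(\cdot,w_j)$. As long as the iterates lie in $W(\bar w,R)$, summation gives
$$\Gamma_i(t)\le\gamma(t,w)+\tfrac12\Gamma_i(t)+K\int_S^tk_f\Gamma_i.$$
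By Gronwall's inequality, with $K$ independent of $i$,
$$\Gamma_i(t)\le2\gamma(t,w)+K\int_Ik_f\gamma(\cdot,w)\le KR_*.$$
Since $\sum_{j\le i}|w_{j+1}-w_j|\le K\Gamma_i$, a small $R_*$ keeps all the iterates in $W(\bar w,R)$. They converge a.e. to a control $w'$ that satisfies the stated estimate. By (3.1) and dominated convergence, $\gamma(t,w')=\lim_i\gamma(t,w_i)=0$. $\square$

## 4. NECESSARY OPTIMALITY CONDITIONS FOR THE PROBLEM (PR)

### 4.1. The theorem

Let $H=p\cdot f+q\cdot b+r\cdot l$, and define
$$N(x,\alpha)=\{\zeta\in N_{C(\alpha)}(x):|\zeta|=1\},\qquad
G_\delta(x,\alpha)=\begin{cases}\partial_xg(x,\alpha)&\text{if }g(x,\alpha)\ge\bar g-\delta,\\ \emptyset&\text{otherwise.}\end{cases}$$
In [1], $\max_{\alpha'}g(x,\alpha')$ is printed in place of $\bar g$. Remark 4.3 there shows that $\bar g$ is intended.

For small $\delta\ge0$, let $\mathcal O_\delta(\alpha)$ be the cone of tuples
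$$\mathfrak m=(\lambda,p,q,r,\eta,\xi)\in X:=\mathbb R\times W^{1,1}\times L^1\times L^1\times L^1\times L^1$$
that satisfy:

- **(I)** $(-\dot p,\eta,\xi)(t)\in\bigcup_{z\in\Omega_\delta(t,\alpha)}\operatorname{co}\partial_zH(t,z,p(t),q(t),r(t),\alpha)$ a.e.;
- **(II)** $-p(T)\in\lambda_0G_\delta(x,\alpha)+\lambda_1N(x,\alpha)$ for some $x\in B(\bar x(T,\alpha),\delta)$ and some $\lambda_0,\lambda_1\ge0$ with sum $\lambda$;
- **(III)** $r\le0$.

In (II), a summand with coefficient zero means $\{0\}$, even if its set is empty. With the closure taken in $X$, put
$$\mathcal M(\alpha)=\bigcap_{\delta>0}\overline{\operatorname{co}}\bigcup_{\rho(\alpha',\alpha)\le\delta}\mathcal O_\delta(\alpha').\tag{4.1}$$

Identify $p$ with $(p(T),\dot p)$, and identify each integrable function with the measure having that density. This embeds $X$ in a space $Y$, the product of $\mathbb R^{1+n}$ and a space of vector measures on $I$. Define $\mathcal M^*(\alpha)$ by (4.1), using the weak\* closure in $Y$.

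**Theorem 4.1.** *Let $(\bar w,\{\bar x(\cdot,\alpha)\})$ be a weak minimizer of (PR). Assume H1)–H5) and (CQ). For (CQ) it suffices that one of (MFC$_\beta$), (A1$_\beta$), (A2$_\beta$) hold with $\beta>0$.*

*Then there are a Radon probability measure $\Lambda$ on $\mathcal A$, an integrable function $k_m$, and a bounded Borel family*
$$\mathfrak m(\alpha)=(\lambda,p,q,r,\eta,\xi)(\alpha)\in\mathcal M^*(\alpha)\qquad\Lambda\text{-a.e.}$$
*with the following properties, where (ii)–(iv) concern measures on $I$:*

- *(i) $\int_{\mathcal A}\lambda\,d\Lambda=1$;*
- *(ii) $\int_{\mathcal A}\eta\,d\Lambda=0$, and $\int_{\mathcal A}\xi\,d\Lambda$ has a density that lies in $\operatorname{co}N_{V(t)}(\bar v(t))$ a.e.;*
- *(iii) $\int_{\mathcal A}(|q|+|r|)\,d\Lambda\le k_m$;*
- *(iv) $\int_{\mathcal A}r\cdot\bar l\,d\Lambda=0$.*

*The multipliers can be chosen with these further properties.*

*(a) If (F) holds, then $\mathfrak m(\alpha)\in\mathcal M(\alpha)$ for $\Lambda$-a.e. $\alpha$, and (ii)–(iv) hold pointwise for a.e. $t$. This covers (A1$_\beta$) and (A2$_\beta$) with $\beta>0$, the case $m_b\ge1$, and the case $m_l=0$.*

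*(b) If $\mathcal A$ is finite, then $\mathfrak m(\alpha)\in\mathcal O_0(\alpha)$ and*
$$\int_{\mathcal A}(|q(t,\alpha)|+|r(t,\alpha)|)\,d\Lambda\le k_m(t)\int_{\mathcal A}|p(t,\alpha)|\,d\Lambda\quad\text{a.e.}\tag{4.2}$$

By (iii), condition (iv) is unaffected if $\bar l$ is changed on a null set of times.

For comparison, [1, Thm. 4.4] takes $\beta=0$ and builds $\mathcal M(\alpha)$ only from tuples with $\lambda=1$ and $\eta=0$. It asserts membership in that set, together with (ii), (iv) and (4.2), for every $\mathcal A$. When $\mathcal A$ is a singleton and $\beta>0$, part (b) gives exactly that conclusion.

### 4.2. Why the corrections are needed

These examples are not used in the proof. In all of them $x_0=0$, the endpoint is free, and the zero process is a weak minimizer. Unless stated otherwise, $I=[0,1]$, the state is scalar, and there is no $v$ and no equality constraint. We use the fact that closed convex relations satisfied by the generating tuples pass to $\mathcal M(\alpha)$ and $\mathcal M^*(\alpha)$.

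**Example 4.2 (one cannot require $\eta=0$).** Let $\mathcal A=\{1,2\}$, $u=(u_0,u_1,u_2)$ and
$$\dot x=u_0,\qquad b=u_\alpha,\qquad l=-1,\qquad g=(-1)^\alpha x.$$
The cost is $|x(1)|$. All hypotheses of [1] hold, including all three constraint qualifications. If $\lambda=1$, then (II) gives $|p(1)|=1$. If $\eta=0$, then (I) gives $p=H_{u_0}=0$. So the multiplier sets of [1] are empty, and Theorem 4.4 of [1] fails.

The error occurs where the $u$-derivative of a sum of Hamiltonians vanishes and this is transferred to each summand.

**Example 4.3 (one cannot require $\lambda=1$).** Let $\mathcal A=\{1,2\}$ and $\dot x=u$. Take $(g,l)=(-x,-1)$ for $\alpha=1$ and $(g,l)=(-1,u)$ for $\alpha=2$. Condition (II) forces $\lambda(2)=0$. If $\lambda=1$ held $\Lambda$-a.e., then $\Lambda$ would be concentrated at $1$. There $\eta=p=1$, which contradicts (ii).

**Example 4.4 (one cannot take $\beta=0$).** Let $\mathcal A$ be a singleton and
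$$\dot x=u_1,\qquad b=u_2,\qquad l=x-(1-t),\qquad g=-x.$$
Feasibility implies $x(1)\le0$. The inequality is inactive for $t<1$, so all three qualifications hold with $\beta=0$. Conditions (iii) and (iv) give $r=0$. Hence $\eta_1=p=1$, which contradicts (ii). See [3] for singular multipliers forced by a constraint that is active only at the final time.

**Example 4.5 (measures are needed without (F)).** Let $\mathcal A=[0,1]$ and
$$\dot x=u,\qquad l=u-(t-\alpha)^2,\qquad g=-x.$$
The constraints amount to $u\le0$, and (MFC$_\beta$) holds with $h=1$. Here $\eta=\lambda+r$. If $r$ were a measurable function of $(t,\alpha)$, then (iv) would make it vanish $dt\otimes\Lambda$-a.e., because the diagonal is a null set. This would give $\int\eta\,d\Lambda=1$.

**Example 4.6 ((4.2) can fail for infinite $\mathcal A$).** Let $I=[-1,1]$, $x\in\mathbb R^2$, $V=\mathbb R^2$ and $\mathcal A=[0,1]\cup\{2\}$. For $\alpha=2$, take $f=0$, $g=-1$ and $l=u$. For $\alpha\in[0,1]$, put $\chi_\alpha(s)=2\max\{-\alpha,\min\{s,\alpha\}\}-s$, and take $l=-1$ and
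$$f=\begin{cases}v,&t<0,\\(-\chi_\alpha(x_2+u),0),&t\ge0,\end{cases}\qquad g=\chi_\alpha(x_1)+x_2+|x|^2-\alpha^2.$$
All three qualifications hold for small $\beta>0$. The function $\chi_\alpha$ is 1-Lipschitz and is the identity on $[-\alpha,\alpha]$.

To check minimality, take a small feasible control and put $a=x_1(0,0)-\int_0^1|u|$. The cost at $\alpha=0$ is at least $-a$. The continuous map $\alpha\mapsto|x(1,\alpha)|$ has a fixed point in $[0,1]$, and there the cost is $x_1(1)+x_2(1)\ge a$. So the maximum is nonnegative.

For $\alpha\ne0$, every multiplier has $\lambda=0$ and $p=0$. For $\alpha=0$, we have $\xi=p$ on $[-1,0]$, while on $[0,1]$
$$\dot p_1=0,\qquad|\dot p_2|\le\lambda,\qquad p_2(1)=-\lambda,\qquad\eta=-\dot p_2.$$
Condition (ii) forces $p(0,0)=0$, so $p(t,0)=(0,-\lambda(0)t)$ on $[0,1]$. It then gives $\Lambda(\{2\})r(t,2)=-1$. Thus (4.2) would require $k_m(t)\ge1/t$, which is not integrable.

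**Example 4.7 (dependence on $\alpha$).** Let $\mathcal A=[0,1]$.

First take $\dot x=u$ and $g=-x$, with $l=u-\alpha$ for $\alpha>0$ and $l=u-1$ for $\alpha=0$. The derivative of $l$ is constant, but $l$ is discontinuous in $\alpha$. No constraint is active, so $r=0$ and $\eta=\lambda$. This contradicts (i) and (ii).

Next take $\dot x=(u,0)$, no mixed constraints, $g(x,0)=x_1$, and
$$g(x,\alpha)=x_1-\alpha+\max\{0,\min\{x_2/\alpha-2x_1,\,2\alpha\}\}\qquad(\alpha>0).$$
The Lipschitz constants of these functions are unbounded. The choice $\alpha=\max\{0,-x_1(1)\}$ proves minimality. Multipliers vanish for $\alpha>0$, and generating tuples with parameter at most $\delta$ satisfy $\eta=p_1$ and $0\le\lambda+p_1\le-2\delta p_2$. Hence $\eta=-\lambda$ in the limit, which again contradicts (i) and (ii).

## 5. PROOF OF THEOREM 4.1

In Steps 1–3 we fix a small $\delta>0$. The constants $K,K_0,K_1$ do not depend on $\delta$ or on the approximations chosen.

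### Step 1. Penalization

Choose $R_0\le\delta$ so that $z(t,\alpha;w)\in\Omega_{\delta/4}(t,\alpha)$ for all $w\in W(\bar w,R_0)$, and put $\tau=\delta R_0/2$. Attach to each $\alpha$ the two endpoint functions
$$g(\cdot,\alpha)-\bar g+\tau\qquad\text{and}\qquad d_{C(\alpha)}.$$
For such a function $\varphi$, with parameter $\alpha_\varphi$, write
$$\varphi[w]=\varphi(x(T,\alpha_\varphi;w)),\qquad\psi(w)=\sup_\varphi\varphi[w].$$

On the complete space $\mathcal F=\{w\in W(\bar w,R_0):\gamma(\cdot,w)=0\}$, minimality gives $\psi>0$. Also $\psi(\bar w)=\tau$. Ekeland's principle yields $w_1\in\mathcal F$ with $\|w_1-\bar w\|_\infty\le R_0/2$ and
$$\psi(w')\ge\psi(w_1)-\delta\|w'-w_1\|_\infty\qquad(w'\in\mathcal F).$$

Let $R>0$ be small and $w\in W(w_1,R)$. Then $\gamma(\cdot,w)\le KR$, so Lemma 3.2 provides $w'\in\mathcal F$ with $\|w'-w_1\|_\infty\le KR$. That lemma and (3.1) also give $|\psi(w')-\psi(w)|\le K_0\int_Ik_f\gamma(\cdot,w)$. Therefore
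$$J(w):=\psi(w)+K_0\int_Ik_f\gamma(\cdot,w)\ \ge\ J(w_1)-K\delta R\qquad\text{on }W(w_1,R).\tag{5.1}$$

Take $R$ so small that $|\varphi[w]-\varphi[w_1]|\le\psi(w_1)/4$ on this set, for every $\varphi$. Discard all $\varphi$ with $\varphi[w_1]<\psi(w_1)/2$. This does not change $\psi$ on $W(w_1,R)$, and the remaining functions satisfy
$$\varphi[w]\ge\psi(w_1)/4>0.\tag{5.2}$$

### Step 2. Smoothing

By (3.2) and H3), the quantities maximized in $\psi$ and $\gamma$ are continuous in $\alpha$, uniformly in $(t,w)$. We can therefore keep finitely many $\varphi$ in $\psi$, and finitely many $\alpha$ in $\gamma$, while changing $J$ by at most $\delta R/2$ on $W(w_1,R)$.

Under (F), we keep exactly the parameters of $\mathcal A_0$ in $\gamma$. The other constraints are negative when $\delta$ is small. If $\mathcal A$ is finite, we take $\mathcal A_0=\mathcal A$. Let $\mathcal A_\delta$ be the finite set of all parameters retained.

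For $\sigma>0$, define $J^\sigma$ by three replacements.

- Replace $\Phi$ by its convolution $\Phi^\sigma$ in $z$ with a smooth probability density supported in $B(0,\sigma)$. Write $c^\sigma$, $x^\sigma$ and $z^\sigma$ for the resulting constraints and trajectories.
- Replace each $\varphi$ by $\varphi^\sigma(x)=\min_y\{\varphi(y)+|x-y|^2/(2\sigma)\}$, where $y$ ranges over $B(\bar x(T,\alpha_\varphi),\epsilon)$.
- Replace the two finite maxima by $\operatorname{smax}_\sigma$. The entry $0$ in $\gamma$ is one of the arguments.

Near the reference process, these operations preserve the Lipschitz bounds. Moreover, $|f^\sigma-f|\le\sigma k_f$, and $c$, $\varphi$ and the trajectories change by at most $K\sigma$. By (2.1), we thus have $|J^\sigma-J|\le\delta R$ on $W(w_1,R)$ for small $\sigma$. We also have
$$|J^\sigma(w)-J^\sigma(w')|\le K_1\int_Ik_f|w-w'|\tag{5.3}$$
for all controls within distance $R$ of $w_1$, including those with $v(t)\notin V(t)$.

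By (5.1) and Ekeland's principle, some $\hat w\in W(w_1,R/2)$ minimizes $J^\sigma+K\delta\|\cdot-\hat w\|_\infty$ on $W(w_1,R)$.

Take $e=(e_u,e_v)\in L^\infty$ and a small $s>0$. Project the $v$-component of $\hat w+se$ measurably onto $V(t)$. The resulting control is within $2s\|e\|_\infty$ of $\hat w$, so it lies in $W(w_1,R)$. Minimality and (5.3) give
$$J^\sigma(\hat w+se)-J^\sigma(\hat w)\ge-K\delta s\|e\|_\infty-K_1\int_Ik_f\,d_{V(t)}(\hat v+se_v)\,dt.\tag{5.4}$$

### Step 3. Approximate multipliers

*Endpoint vectors.* For each retained $\varphi$, let $x=x^\sigma(T,\alpha_\varphi;\hat w)$, let $y$ attain the minimum in $\varphi^\sigma(x)$, and put $\zeta_\varphi=(x-y)/\sigma$. Then $|x-y|\le2k_g\sigma$, the vector $\zeta_\varphi$ is a proximal subgradient of $\varphi$ at $y$, and
$$\varphi^\sigma(x')\le\varphi^\sigma(x)+\zeta_\varphi\cdot(x'-x)+|x'-x|^2/(2\sigma).\tag{5.5}$$
For small $\sigma$ we have $|y-\bar x(T,\alpha_\varphi)|\le\delta/2$, and (5.2) gives $\varphi(y)>0$.

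If $\varphi$ is a cost function, it follows that $\zeta_\varphi\in G_\delta(y,\alpha_\varphi)$. If $\varphi$ is a distance function, let $y'$ be a point of $C(\alpha_\varphi)$ nearest to $y$. The function $|\cdot-y'|$ majorizes $\varphi$, agrees with it at $y$, and is smooth there. Hence
$$\zeta_\varphi=\frac{y-y'}{|y-y'|}\in N(y',\alpha_\varphi),\qquad|y'-\bar x(T,\alpha_\varphi)|\le\delta.$$

*Definition of the multipliers.* Let $\pi_\varphi$ and $\pi_{\alpha j}(t)$ be the partial derivatives of the two soft maxima at $\hat w$. Terms that were not retained get weight zero. For $\alpha\in\mathcal A_\delta$, put
$$\lambda_\alpha=\sum_{\alpha_\varphi=\alpha}\pi_\varphi,\qquad p_\alpha(T)=-\sum_{\alpha_\varphi=\alpha}\pi_\varphi\zeta_\varphi.\tag{5.6}$$
Split $(\pi_{\alpha j})_j$ into $(\pi^+_\alpha,\pi^-_\alpha,\pi^l_\alpha)$ according to $c=(b,-b,l)$, and put
$$\mu_\alpha=(q_\alpha,r_\alpha)=-K_0k_f\,(\pi_\alpha^+-\pi_\alpha^-,\ \pi_\alpha^l).$$
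Then $r_\alpha\le0$. Under (F), $\mu_\alpha=0$ for $\alpha\notin\mathcal A_0$.

For small $\sigma$, inequality (2.1) gives $\sum\pi_{\alpha j}c_j^\sigma\ge-\delta$ along $\hat w$. These values of $c^\sigma$ are within $K\delta$ of $(0,0,\bar l)$. Thus
$$\sum_\alpha\lambda_\alpha=1,\qquad\sum_\alpha|\mu_\alpha|\le K_0k_f,\qquad0\le\sum_\alpha r_\alpha\cdot\bar l(\cdot,\alpha)\le K\delta k_f.\tag{5.7}$$

With $L_\alpha(t)=\nabla\Phi^\sigma(t,z^\sigma(t,\alpha;\hat w),\alpha)$, define $p_\alpha,\eta_\alpha,\xi_\alpha$ by the linear system
$$(-\dot p_\alpha,\eta_\alpha,\xi_\alpha)=(p_\alpha,\mu_\alpha)L_\alpha.\tag{5.8}$$

*Stationarity.* Denote by $L_\alpha^f$ and $L_\alpha^{b,l}$ the rows of $L_\alpha$ that belong to $f$ and to $(b,l)$. The derivative $y_\alpha$ of $x^\sigma(\cdot,\alpha;\hat w+se)$ at $s=0$ solves $\dot y_\alpha=L_\alpha^f(y_\alpha,e)$, $y_\alpha(S)=0$. By (5.5) and the ordinary chain rule,
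$$\limsup_{s\downarrow0}\frac{J^\sigma(\hat w+se)-J^\sigma(\hat w)}s\le-\sum_\alpha\Big[p_\alpha(T)\cdot y_\alpha(T)+\int_I\mu_\alpha L_\alpha^{b,l}(y_\alpha,e)\Big].$$
Integrating $(p_\alpha\cdot y_\alpha)'$ and using (5.8) shows that the bracket equals $\int_I(\eta_\alpha,\xi_\alpha)\cdot e$. So (5.4) and Fatou's lemma give
$$\int_I\sum_\alpha(\eta_\alpha,\xi_\alpha)\cdot e\le K_1\int_Ik_f\,d_{V(t)}^\circ(\hat v;e_v)+K\delta\|e\|_\infty\qquad(e\in L^\infty).\tag{5.9}$$

*Return to the original data.* Let $D_\delta(t,\alpha)$ be the set of limits of Jacobians $\nabla\Phi(t,z_i,\alpha)$, where the $z_i$ are points of differentiability tending to a point of $\Omega_\delta(t,\alpha)$. This set is nonempty and compact. It is measurable in $t$ by the projection theorem, since the graph of the Jacobian is jointly measurable.

The matrix $L_\alpha(t)$ is an average of Jacobians at points within $\sigma$ of $\Omega_\delta(t,\alpha)$. Its distance to $\operatorname{co}D_\delta(t,\alpha)$ therefore tends to zero a.e. along any sequence $\sigma\downarrow0$.

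Replace $L_\alpha(t)$ by its nearest point in $\operatorname{co}D_\delta(t,\alpha)$, and solve (5.8) again with the same $p_\alpha(T)$ and $\mu_\alpha$. Both the old and the new matrices satisfy $|L^f_\alpha|\le k_f$ and $|L^{b,l}_\alpha|\le K$. By Gronwall's inequality and dominated convergence, the change in $\sum_\alpha(\eta_\alpha,\xi_\alpha)$ tends to zero in $L^1$. Fix $\sigma$ so that this change is at most $\delta$.

The new tuples $\mathfrak m_\alpha=(\lambda_\alpha,p_\alpha,\mu_\alpha,\eta_\alpha,\xi_\alpha)$ then satisfy (5.6)–(5.9). Gronwall's inequality also gives
$$\|p_\alpha\|_\infty\le K(\lambda_\alpha+\|\mu_\alpha\|_1),\qquad|(\dot p_\alpha,\eta_\alpha,\xi_\alpha)|\le k_f|p_\alpha|+K|\mu_\alpha|.\tag{5.10}$$

We claim that
$$\mathfrak m_\alpha\in\overline{\operatorname{co}}\,\mathcal O_\delta(\alpha).\tag{5.11}$$
Suppose first that $L_\alpha(t)\in D_\delta(t,\alpha)$ a.e. Then (5.8) implies (I), because its right side is a limit of gradients of $H$. The solution is affine in $p_\alpha(T)$, so (5.6) places the tuple in $\operatorname{co}\mathcal O_\delta(\alpha)$.

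In general, apply Aumann's theorem on each interval of finer and finer partitions of $I$. This gives selections of $D_\delta(\cdot,\alpha)$ that converge weakly in $L^1$ to $L_\alpha$, with uniformly bounded $(b,l)$-rows. The corresponding costates converge uniformly, and the tuples converge weakly in $X$. Closed convex sets are weakly closed, so (5.11) follows.

### Step 4. Passage to the limit

Choose weights $a_\alpha$ and a set $\mathcal B$, independent of $\delta$, as follows.

- In general, put $a_\alpha=\lambda_\alpha+\|\mu_\alpha\|_1$. Let $\mathcal B$ be a large closed ball of $Y$, with the weak\* topology.
- Under (F), put instead $a_\alpha=1$ on $\mathcal A_0$ and $a_\alpha=\lambda_\alpha$ elsewhere. Let $\mathcal B\subset X$ consist of the tuples with $|\lambda|+|p(T)|\le K$ and $|(\dot p,q,r,\eta,\xi)|\le Kk_f$, with the weak topology.

In both cases $\mathcal B$ is convex, compact and metrizable. By (5.7) and (5.10), we have $1\le\sum a_\alpha\le K$ and $\mathfrak m_\alpha/a_\alpha\in\mathcal B$. If $a_\alpha=0$, then $\mathfrak m_\alpha=0$ and we omit that term.

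Let $\Pi_\delta$ be the measure on $\mathcal A\times\mathcal B$ that gives mass $a_\alpha$ to $(\alpha,\mathfrak m_\alpha/a_\alpha)$. Along a sequence $\delta\downarrow0$, these measures converge weakly\* to a measure $\Pi$ of mass $a\ge1$. Disintegrate it, with $\Lambda$ and each $\Pi^\alpha$ a probability measure, and take means:
$$\Pi(d\alpha,d\mathfrak m)=a\,\Pi^\alpha(d\mathfrak m)\,\Lambda(d\alpha),\qquad\mathfrak m(\alpha)=a\int_{\mathcal B}\mathfrak m\,\Pi^\alpha(d\mathfrak m).$$

Every point $(\alpha,\mathfrak m)$ of the support of $\Pi$ is a limit of atoms of the $\Pi_\delta$. By (5.11), it satisfies $\mathfrak m\in\mathcal M^*(\alpha)$, and $\mathfrak m\in\mathcal M(\alpha)$ under (F). These sets are closed convex cones, so they contain $\mathfrak m(\alpha)$ for $\Lambda$-a.e. $\alpha$. By construction,
$$\sum_\alpha\chi(\alpha)\mathfrak m_\alpha\longrightarrow\int_{\mathcal A}\chi(\alpha)\mathfrak m(\alpha)\,d\Lambda\qquad\text{for every continuous }\chi:\mathcal A\to\mathbb R,\tag{5.12}$$
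in the chosen topology. Taking $\chi=1$ proves (i).

The functions $\sum_\alpha(\eta_\alpha,\xi_\alpha)$ are bounded by $Kk_f$. Their limit $\int(\eta,\xi)\,d\Lambda$ is therefore a function $P=(P_u,P_v)$, and the convergence is weak in $L^1$. Since $\|\hat v-\bar v\|_\infty\le\delta$, upper semicontinuity and Fatou's lemma turn (5.9) into
$$\int_IP\cdot e\le K_1\int_Ik_f\,d^\circ_{V(t)}(\bar v;e_v).$$
Take for $e$ a rational vector times the indicator of a measurable set. It follows that, a.e.,
$$P_u(t)=0,\qquad P_v(t)\in K_1k_f(t)\operatorname{co}\partial d_{V(t)}(\bar v(t))\subset\operatorname{co}N_{V(t)}(\bar v(t)).$$
This is (ii).

Regard $(\mu_\alpha(t)\,dt)_{\alpha\in\mathcal A_\delta}$ as a vector measure on $I\times\mathcal A$. By (5.12) and the Stone–Weierstrass theorem, these bounded measures converge weakly\* to $(q,r)(dt,\alpha)\Lambda(d\alpha)$. The time marginals of their variations are at most $K_0k_f\,dt$. This bound passes to the limit and gives (iii).

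The same bound extends the convergence, by density, to every test function in $L^1(k_f\,dt;C(\mathcal A))$. By H4) and (3.2), the components of $\bar l$ are such functions. The last inequality in (5.7) now gives (iv).

Under (F), the family $\mathfrak m(\alpha)$ is bounded and weakly measurable in the separable space $X$. It is therefore Bochner integrable and has jointly measurable representatives. Fubini's theorem gives the pointwise forms of (ii)–(iv).

Property (F) holds under the full rank conditions by Lemma 3.1. It holds with $\mathcal A_0=\mathcal A$ if $m_b\ge1$, and with $\mathcal A_0=\emptyset$ if $m_b=m_l=0$. This proves (a).

### Step 5. The case of finite $\mathcal A$

Now (5.12) says that $\mathfrak m_\alpha\to\Lambda(\{\alpha\})\mathfrak m(\alpha)$ weakly in $X$ for each $\alpha$. In particular, the costates converge uniformly. Since every $a_\alpha$ equals $1$, the measure $\Lambda$ is uniform.

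Each sum in (5.6) has at most two terms, one of each type. Along a subsequence, their weights and vectors converge. The closed graph properties then give (II) with $\delta=0$.

Along a further subsequence, $L_\alpha$ converges weakly in $L^1$ to a selection of
$$\bigcap_{\delta>0}\operatorname{co}D_\delta(t,\alpha)=\operatorname{co}D_0(t,\alpha).$$
By H4), its $(b,l)$-rows converge uniformly to $\nabla(\bar b,\bar l)$. So (5.8) passes to the limit and gives (I) with $\delta=0$. Hence $\mathfrak m(\alpha)\in\mathcal O_0(\alpha)$.

Finally, integrate the $u$-component of the limit of (5.8) over $\mathcal A$ and use (ii):
$$\Big|\int_{\mathcal A}\big(q\,\nabla_u\bar b+r\,\nabla_u\bar l\big)\,d\Lambda\Big|\le k_f\int_{\mathcal A}|p|\,d\Lambda.$$
By (iv), each $r_j\le0$ vanishes where $\bar l_j<0$. Multiplying the vector on the left by $h$ and using (CQ) therefore gives
$$\int_{\mathcal A}|r|\,d\Lambda\le Kk_f\int_{\mathcal A}|p|\,d\Lambda.$$
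The same bound follows for $|\int q\,\nabla_u\bar b\,d\Lambda|$. Multiplying that vector by $F^\dagger$ recovers the vectors $\Lambda(\{\alpha\})q(t,\alpha)$, so $\int|q|\,d\Lambda$ obeys the bound too. This proves (4.2) and completes the proof. $\square$

## 6. CONCLUSION

The main theorem of [1] does not hold in its printed form. Under H1)–H5) and a constraint qualification on the nearly active constraints, its corrected form follows from one repair estimate, the differentiation of a smoothed penalty, and one limit of measures. The argument covers every compact metric parameter space. It gives integrable multipliers under (F). For finite parameter sets it also gives the conditions without the enlargement (4.1), together with the bound (4.2).
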